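# Collapse and Clipping in Masked Convolutional Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolutional dictionaries are commonly learned from incomplete images by masking the data fidelity term. We ask which dictionary this objective selects when the training set is unlimited and each pixel is visible with probability $\theta$. For arbitrary images and filters with $L$ entries, a single impulse filter is asymptotically optimal once $\theta\ll L^{-1/2}$, although a filter may still cover many visible pixels. For images composed of random patterns, we determine the global minimizers as $L\to\infty$, with exact thresholds. Isolated patterns give three phases: collapse to an impulse, the true patterns clipped at height $\theta$, and recovery. For heavily overlapping patterns of density $\rho$ and a small penalty parameter, the threshold between collapse and recovery is $\sqrt{\pi\rho/2}$. A convex constraint on the filter entries removes both failures and gives recovery down to $\theta=\rho\log^4L$.

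**Keywords.** convolutional dictionary learning, missing data, global minimizers, phase transition, dual certificate

## 1. Introduction

### 1.1. Convolutional dictionary learning with a mask

*Convolutional sparse coding* approximates an image $s\in\mathbb R^N$ by $Dx=\sum_{m=1}^M d_m*x_m$. The coefficient maps $x_m$ are sparse, and each filter $d_m$ has $L$ entries, called *taps*. When only the pixels selected by a binary mask $W$ are visible, the loss of a dictionary $d$ is

$$f(d;s,W)=\min_x\ \tfrac12\|W\odot(Dx-s)\|_2^2+\lambda\sum_m\|x_m\|_1 .\tag{1}$$

*Masked convolutional dictionary learning* (CDL) minimizes this loss over filters of norm at most one [4, 10]. Liu, Garcia-Cardona, Wohlberg and Yin [6] gave online algorithms for its stochastic form,

$$\min_{d\in C}F(d),\qquad F(d)=\mathbb E\,f(d;s,W),\qquad C=\{d:\|d_m\|_2\le1\ \forall m\}.\tag{2}$$

They obtained clean filters with up to 30% of the pixels masked.

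### 1.2. The effect of the mask

An online method can process arbitrarily many images, so one might expect more data to compensate for heavier masking. This can only work if (2) still has the right minimizers. We therefore ask: *which dictionary minimizes (2) when each pixel is visible with probability $\theta$?*

The mask changes the relative prices of the filters. A unit-norm pattern $u$ has $\ell_1$ cost 1 when coded by its own filter, however little of it is visible. An impulse filter only has to code the visible pixels, at expected cost $\theta\|u\|_1\le\theta\sqrt L$. Coding a part $v$ by one filter and the rest by impulses costs $\|v\|_2+\theta\|u-v\|_1$.

Such constructions give upper bounds on $\min F$. Our main task is to prove matching lower bounds over all dictionaries, including coherent ones, with codes that adapt to the mask.

### 1.3. Contribution of this article

We obtain the following results.

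1. A nonasymptotic bound for arbitrary images, showing that an impulse is nearly optimal when $\theta\ll L^{-1/2}$ (Theorem 1).
2. The asymptotic global minimizers of (2), with sharp thresholds, for isolated and for heavily overlapping random patterns (Theorem 2). In the isolated case there is a phase in which the learned filters are clipped copies of the true ones.
3. A change to the constraint set that lowers the sufficient sampling rate from order $\sqrt\rho$ to $\rho\log^4L$, where $\rho$ is the number of pattern occurrences per pixel (Theorem 3).

**Relationship with other works.** The closest observation is due to Naumova and Schnass [7]. They note informally that if the atoms have two nonzero entries and over half of the data is erased, the Dirac basis explains the data equally well. This motivates their assumption of flat atoms. Theorem 2 shows that flatness of the true patterns does not protect (2).

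Nguyen, Soni and Hegde [9] prove recovery of unstructured dictionaries from incomplete samples by a thresholding algorithm. It needs a close initial estimate, which they compute using fully observed samples. Identifiability and landscape results such as [3, 11] assume complete data. We know of no earlier description of the global minimizers of a masked $\ell_1$ objective.

Impulse solutions are familiar in blind deconvolution [1, 5], where they occur without a mask. Here the mask causes them, since Theorem 3 gives recovery at $\theta=1$. Our remedy borrows the spikiness constraint of matrix completion [8]. Sampling a dual certificate is also a standard idea in that field. What is new is a thinning rule that keeps the sampled certificate feasible for arbitrarily spiky filters.

## 2. Preliminaries

### 2.1. Problem settings

Images live on a periodic grid of $N$ pixels, in any dimension. Filters are supported on a fixed set $K$ of $L$ pixels. The entries of $W$ are independent Bernoulli$(\theta)$ variables, independent of $s$ and drawn afresh for each image.

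Let $T_j$ be the shift by $j$, and put $(a\star r)_j=\langle T_ja,r\rangle$. We call $T_jd_m$ a *placement* and $j+K$ its *window*. The unnormalized Fourier transform of $g$ is $\hat g$, and $\|d\|_\infty=\max_m\|d_m\|_\infty$. The *impulse* $\delta$ has one tap equal to 1.

Clipping, which acts entrywise on vectors, and the Huber function are

$$[y]_b=\max(-b,\min(y,b)),\qquad H_b(y)=\min_e\big\{\tfrac12(y-e)^2+b|e|\big\}=[y]_b\,y-\tfrac12[y]_b^2 .$$

The dictionary consisting of $\delta$ alone has $F(\delta)=\theta\,\mathbb E\sum_iH_\lambda(s_i)$.

### 2.2. Two bounds on the loss

Suppose that $d$ includes $\delta$. Take any code $x$ that does not depend on $W$, and use $\delta$ to correct its residual on the visible pixels. This gives

$$F(d)\le\mathbb E\Big[\theta\sum_iH_\lambda\big((s-Dx)_i\big)+\lambda\|x\|_1\Big].\tag{3}$$

For lower bounds, let $f^w$ and $F^w$ denote (1) and its mean with the penalty replaced by $\sum_mw_m\|x_m\|_1$. Put $\Gamma(r)=\langle r,s\rangle-\frac12\|r\|_2^2$. If $r$ vanishes on the hidden pixels and $\varepsilon\ge0$, then

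$$\|d_m\star r\|_\infty\le(1+\varepsilon)w_m\ \ \forall m\quad\Longrightarrow\quad f^w(d;s,W)\ge\frac{\Gamma(r)}{1+\varepsilon}.\tag{4}$$

For $\varepsilon=0$ this is weak duality: the fidelity term is at least $\Gamma(r)-\langle r,Dx\rangle$, and the penalty is at least $\langle r,Dx\rangle$. The general case follows by rescaling $r$, since $\Gamma$ is concave and $\Gamma(0)=0$.

## 3. Learning from arbitrary images

The first result concerns fixed points of the first-order method of [6]. It explains why a mask limits the size of the taps.

**Proposition 1 (A tap is bounded by its visibility).** *Let the images be bounded. Suppose that $d\in C$ includes $\delta$ and is fixed by the projected gradient step, with the gradient computed from optimal codes $x(s,W)$ and averaged over $(s,W)$. If $\mathbb E\|x_m\|_1>0$, then*

$$|d_{m,i}|\le\frac{\mathbb E\sum_j|x_{m,j}|\,W_{j+i}}{\mathbb E\sum_j|x_{m,j}|}\qquad(i\in K).$$

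The right side equals $\theta$ if the activations of filter $m$ do not depend on the mask.

**Theorem 1 (Collapse for arbitrary images).** *Let*
$$\varepsilon=2\theta\sqrt L+(M\theta)^{1/5}\big(2+\log(L/\theta)\big).$$
*For every image $s$ of any size, every $\lambda>0$ and every $d\in C$,*

$$\mathbb E_Wf(d;s,W)\ge(1-\varepsilon)\,\theta\sum_iH_b(s_i),\qquad b=\frac{\lambda}{\|d\|_\infty+\varepsilon}.$$

*In particular, $\min_CF\ge(1-2\varepsilon)F(\delta)$ for every image distribution.*

For example, $\varepsilon\to0$ when $\theta\sqrt L\to0$ and $M\le L^{1/4}$. Both results are proved in Appendix A.

## 4. Learning from random patterns

### 4.1. The image model

From now on $L\to\infty$, with $M$ and $Q$ fixed and $\log N=O(\log L)$.

**Assumption 1.** *The patterns $u_1,\dots,u_Q$ are supported on $K$ and drawn once. Their taps are independent copies of a fixed symmetric variable $\xi$, with $\mathbb E\xi^2=1$ and $B=\operatorname{ess\,sup}|\xi|<\infty$. Each image is*
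$$s=\omega^{-1/2}\sum_{p=1}^k\sigma_pT_{j_p}u_{q_p}.$$
*The signs $\sigma_p$, positions $j_p$ and labels $q_p$, together called the layout, are independent and uniform.*

**Assumption 2.** *One of the following holds.*

- *(I) Isolated patterns: $k=\omega=1$. We put $n=L$ and $S=\xi$.*
- *(O) Overlapping patterns: $\omega=kL/N$, $\omega/\log L\to\infty$ and $k=L^{o(1)}$. We put $n=N$ and let $S$ be standard normal.*

Thus $s$ is supported on a set of $n$ pixels, $\omega$ is the mean number of occurrences covering one of them, and $S$ has the limiting law of its value. The *density* is $\rho=k/n=\omega/L$.

The objective $F$ averages over the layout and the mask, with the patterns fixed. Dictionaries may be arbitrary measurable functions of the patterns. Limits are in probability, and "w.h.p." means with probability tending to one.

We compare filters up to sign and shift through

$$\operatorname{sim}(a,v)=\|a\star v\|_\infty/\|v\|_2 .$$

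If $\|a\|_2\le1$, some signed shift of $v/\|v\|_2$ is within squared distance $2(1-\operatorname{sim}(a,v))$ of $a$. Note that $\operatorname{sim}(a,\delta)=\|a\|_\infty$.

- A *near-minimizer* satisfies $F(d)\le(1+o_P(1))\min F$.
- A dictionary *contains* $v$ if $\max_m\operatorname{sim}(d_m,v)\to1$.
- It *uses only* the family $\mathcal V$ if, for each $\gamma\in(0,1)$, optimal codes satisfy $\lambda\,\mathbb E\sum_{m\in I_\gamma}\|x_m\|_1=o_P(F(d))$. Here $I_\gamma=\{m:\operatorname{sim}(d_m,v)\le1-\gamma\ \forall v\in\mathcal V\}$.

### 4.2. Removing the mask

**Proposition 2 (Thinning a dual vector).** *Let $\theta\le L^{-1/2+o(1)}$ and $\theta n\to\infty$, and fix $b,w_0>0$. Let $(d,s,g,w)$ be independent of $W$, with $d\in C$ and $w_m\ge w_0$. Suppose that $g$ is supported on $n$ pixels, $\|g\|_\infty\le b$, and $\|\hat g\|_\infty\le L^{1/2+o(1)}$ w.h.p. If*

$$\max\big\{b\|d_m\|_\infty,\ \theta\|d_m\star g\|_\infty\big\}\le w_m+o_P(1)\quad\forall m,$$

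*then $f^w(d;s,W)\ge\theta\,\Gamma(g)-o_P(\theta n)$.*

The two terms measure the use of $d_m$ as an impulse and as a pattern. They combine through a maximum rather than a sum, which makes our thresholds exact. See Appendix B for the proof.

We apply this to clipped reweightings of the image. For $t\in(0,1]^Q$, put

$$z^t=\omega^{-1/2}\sum_pt_{q_p}\sigma_pT_{j_p}u_{q_p}.$$

In case (I), let $S^t=t_qS$ with $q$ uniform and independent of $S$. In case (O), let $(S,S^t)$ be centered Gaussian, with $\mathbb E(S^t)^2=\tau^2:=Q^{-1}\sum_qt_q^2$ and $\mathbb ESS^t=Q^{-1}\sum_qt_q$.

**Proposition 3 (Test vectors).** *Fix $t$ and $b>0$, and put $g=[z^t]_b$ and $\alpha=\mathbb P(|S^t|<b)$. Let $a$ depend only on the patterns, with $\|a\|_2\le1$.*

1. *$\|\hat g\|_\infty\le L^{1/2+o(1)}$ w.h.p., and $\|z^t\|_\infty=O_P(\sqrt{\log L})$.*
2. *$\sqrt\rho\,\|a\star z^t\|_\infty\le\max_qt_q\operatorname{sim}(a,u_q)+o_P(1)$.*
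3. *In case (O), $\sqrt\rho\,\|a\star(g-\alpha z^t)\|_\infty=o_P(1)$.*
4. *If $\Phi:\mathbb R^2\to\mathbb R$ is continuous and $\Phi(y)=O(|y|+|y|^2)$, then $n^{-1}\mathbb E\big[\sum_i\Phi(s_i,z^t_i)\mid u\big]\to\mathbb E\Phi(S,S^t)$.*

Part 3 says that no filter correlates with the nonlinear part of $g$, even if it is chosen with knowledge of the patterns. The proof is in Appendix C.

### 4.3. Main result: the global minimizers

**Theorem 2 (Phase diagram of masked CDL).** *Let Assumptions 1 and 2 hold, with $M\ge Q+1$. Fix $\lambda>0$, with $\lambda<B$ in case (I). Suppose that $\theta/\sqrt\rho\to c\in[0,\infty)$ and $\theta/\rho\to\infty$. Put*

$$c_*=\frac{\lambda}{(\mathbb E[\xi]_\lambda^2)^{1/2}}\ \text{ in case (I)},\qquad c_*=\frac{\lambda}{\mathbb P(|S|<\lambda)}\ \text{ in case (O)}.$$

*Every near-minimizer of (2) has the following properties.*

1. *(Collapse.) If $c<c_*$, it contains $\delta$ and uses only $\delta$.*
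2. *(Clipping.) In case (I), if $c_*<c<B$, it contains $\delta,v_1,\dots,v_Q$ and uses only these, where*
$$v_q=[\beta u_q]_c\quad\text{and}\quad\beta\text{ solves }\ \mathbb E[\beta\xi]_c^2=1 .\tag{5}$$
3. *(Recovery.) If $c>c_*$, and also $c\ge B$ in case (I), it contains $u_1,\dots,u_Q$ and uses only these and $\delta$. In case (O) it also contains $\delta$.*

In part 2, $\|v_q\|_2\sim\sqrt L$ and $\theta\sim c/\sqrt L$. The learned unit-norm filter is therefore the true pattern, amplified and then *clipped at height $\theta$*. Its shape does not depend on $\lambda$. Its correlation with the true pattern tends to $\mathbb E\,\xi[\beta\xi]_c$, which is less than one because $c<B$. The recovery condition $c\ge B$ says that $\theta$ is asymptotically at least the largest tap of the unit-norm pattern.

Decreasing the penalty parameter does not prevent collapse. Let $c_0=\mathbb P(\xi\ne0)^{-1/2}$ in case (I) and $c_0=\sqrt{\pi/2}$ in case (O). Then $c_*\ge c_0$ for every $\lambda$, and $c_*\to c_0$ as $\lambda\to0$.

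**Corollary 1 (Vanishing penalty).** *In the setting of Theorem 2, let $c<c_0$ and let $\lambda=\lambda_L\to0$ at any rate. Then every near-minimizer uses only $\delta$.*

Appendix D contains both proofs.

## 5. Improvement: capping the taps

Both failures depend on the availability of an impulse. We exclude it by replacing $C$ with the compact convex set

$$C_\theta=\{d\in C:\|d\|_\infty\le\sqrt\theta\}.$$

In the algorithms of [6], only the projection changes. It maps a filter $y$ to $[\kappa y]_{\sqrt\theta}$, where $\kappa\le1$ is the largest value for which the result has norm at most one.

**Theorem 3 (Recovery with capped taps).** *Let Assumptions 1 and 2 hold, with $M\ge Q$ and $\rho\log^4L\le\theta\le1$. Let $\lambda=\mu\theta/\sqrt\rho$ for a fixed $\mu\in(0,1)$. Then:*

1. *$\min_{C_\theta}F/(\theta n)\to\mu-\mu^2/2$.*
2. *Every near-minimizer over $C_\theta$ contains $u_1,\dots,u_Q$ and uses only these.*

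The proof is in Appendix E. The condition on $\theta$ asks for only $\log^4L$ visible pixels per occurrence. When $\rho\log^4L\le\theta\ll\sqrt\rho$, Corollary 1 and Theorem 3 apply to the same function $F$ with the same $\lambda$. Its minimizers over $C$ use only an impulse, whereas its minimizers over $C_\theta$ recover every pattern.

## 6. Conclusions

A random mask changes the minimizers of CDL, so additional data cannot undo its effect. For the models above we have located the transitions exactly, identified the distorted filters, and shown that a cap on the taps restores recovery.

Proposition 1 and Theorem 1 need no generative model. Theorems 2 and 3 are asymptotic and assume random patterns, and we have not tested their accuracy at practical filter sizes. They describe global minimizers and do not assert that an online iteration reaches them.

## Appendix A. Proofs for arbitrary images

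### A.1. Proof of Proposition 1

Let $r=W\odot(s-Dx)$. The fixed point condition is

$$\mathbb E\sum_jx_{m,j}r_{j+i}=\nu\,d_{m,i}\qquad(i\in K),$$

where $\nu\ge0$, and $\nu=0$ unless $\|d_m\|_2=1$. Optimality of $x$ gives $x_{m,j}\langle T_jd_m,r\rangle=\lambda|x_{m,j}|$. Taking the inner product of the display with $d_m$ therefore gives $\nu=\lambda\mathbb E\|x_m\|_1$. Optimality for the impulse gives $|r_i|\le\lambda W_i$. Substituting both facts proves the claim. ∎

### A.2. Proof of Theorem 1

We may assume $\varepsilon<1$. Put $\eta=(M\theta)^{1/5}$ and $\ell=\log(L/\theta)$. Call a tap *large* if its magnitude exceeds $\eta$, and *small* otherwise. Each filter has at most $\eta^{-2}$ large taps. Let $\Delta$ be the set of nonzero differences between positions of large taps of a common filter, so that $|\Delta|\le M\eta^{-4}$.

Retain a visible pixel $i$ unless one of the following occurs:

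- (a) a pixel of $i+\Delta$ is visible;
- (b) for some placement whose window contains $i$, the small taps on visible pixels other than $i$ have total magnitude $X>2\theta\sqrt L+\eta\ell$.

Both events are independent of $W_i$. Event (a) has probability at most $\theta|\Delta|\le\eta$. Since $\|d_m\|_1\le\sqrt L$ and $e^y-1\le2y$ on $[0,1]$, we have $\mathbb Ee^{X/\eta}\le e^{2\theta\sqrt L/\eta}$. Hence (b) has probability at most $MLe^{-\ell}=\eta^5$. Each pixel is thus retained with probability at least $\theta(1-2\eta)\ge\theta(1-\varepsilon)$.

Let $r_i=[s_i]_b$ on retained pixels and $r_i=0$ elsewhere. By (a), at most one retained pixel lies under the large taps of a placement. By (b), its small taps on retained pixels have total magnitude at most $2\theta\sqrt L+\eta\ell+\eta\le\varepsilon$. Therefore

$$\|d_m\star r\|_\infty\le b(\|d\|_\infty+\varepsilon)=\lambda.$$

Since $\Gamma(r)$ is the sum of $H_b(s_i)$ over the retained pixels, (4) proves the first claim. The second follows from $\|d\|_\infty\le1$ and $H_{\lambda/(1+\varepsilon)}\ge H_\lambda/(1+\varepsilon)$. ∎

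## Appendix B. Proof of Proposition 2

We use Freedman's inequality [2]. If a martingale starts at zero, has increments bounded by $h$, and has conditional variances summing to at most $v$, then its final value satisfies

$$\mathbb P(|X|\ge y)\le2\exp\big(-y^2/(2v+2hy/3)\big).\tag{6}$$

We also use the moment bound

$$n^{-1}\sum_i\mathbb E\big(s_i^4+(z_i^t)^4\big)=O(1).\tag{7}$$

This is immediate in case (I). In case (O), the number $\nu_i$ of occurrences covering $i$ is binomial with mean $\omega$. Averaging over the signs bounds each fourth moment by $3B^4\mathbb E\nu_i^2/\omega^2=O(1)$.

**The thinning rule.** Condition on $(d,s,g,w)$, assuming the stated bound on $\hat g$. Define large taps and $\Delta$ as in Appendix A.2, now with $\eta=L^{-1/12}$. Call a placement $a$ *heavy* if $\theta|\langle a,g\rangle|>\eta$. By Parseval's identity there are at most $M\theta^2\|\hat g\|_\infty^2\eta^{-2}$ heavy placements. The set $Z$ of pixels under their large taps therefore has size at most $L^{1/3+o(1)}$.

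Order the pixels. Set $\chi_i=0$ if $i\in Z$ or if an earlier pixel of $i+\Delta$ is visible, and set $\chi_i=1$ otherwise. Define

$$r_i=W_i\chi_ig_i .$$

Since $L\le n\le L^{1+o(1)}$, the number $n_0$ of pixels with $g_i\neq0$ and $\chi_i=0$ satisfies

$$\mathbb En_0\le|Z|+n\theta|\Delta|\le nL^{-1/6+o(1)}.$$

**Feasibility.** Split a placement $a=T_jd_m$ into its large part $a'$ and its small part $a''$. Then

$$\langle a,r\rangle=\langle a',r\rangle+\theta\langle a,g\rangle+\sum_i(W_i-\theta)\chi_ig_ia''_i-\theta\langle a',g\rangle-\theta\langle a'',(1-\chi)\odot g\rangle .$$

The last three terms are $o_P(1)$, uniformly over placements:

- The sum is a martingale, because $\chi_i$ depends only on earlier mask entries. Apply (6) with $h=\eta b$, $v=\theta b^2$ and $y=L^{-1/24}$, and take a union bound over the $MN$ placements.
- The next term has magnitude at most $\theta b\|a'\|_1\le\theta b/\eta$.
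- The last has magnitude at most $\theta b\sqrt{n_0}=O_P(L^{-1/12+o(1)})$.

If $a$ is heavy, then $\langle a',r\rangle=0$ by the definition of $Z$. Otherwise $\theta|\langle a,g\rangle|\le\eta$, and $|\langle a',r\rangle|\le b\|d_m\|_\infty$ because this sum has at most one nonzero term. In both cases $|\langle a,r\rangle|\le w_m+o_P(1)$.

**Value.** Put $e_i=g_is_i-g_i^2/2$. By (7), $\|e\|_2^2=O_P(n)$, and hence $\Gamma(g)=O_P(n)$. Moreover,

$$\Gamma(r)-\theta\Gamma(g)=\sum_i(W_i-\theta)\chi_ie_i-\theta\sum_i(1-\chi_i)e_i=O_P\big(\sqrt{\theta n}+\theta\sqrt{nn_0}\big)=o_P(\theta n).$$

Now apply (4). ∎

## Appendix C. Proof of Proposition 3

We use McDiarmid's inequality. If changing one of the $QL$ pattern taps changes a real function $Y$ by at most $h$, then

$$\mathbb P(|Y-\mathbb EY|\ge y)\le2\exp\big(-2y^2/(QLh^2)\big).\tag{8}$$

For a fixed layout, one tap affects at most $k$ pixels. Also $|s_i|,|z^t_i|\le kB$.

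Call a layout *regular* if its positions are distinct and, in case (O), every pixel is covered $(1+o(1))\omega/Q$ times by each pattern. Here the $o(1)$ is bounded by a large constant multiple of $\sqrt{\log L/\omega}$. By the Chernoff and union bounds, a layout is irregular with probability at most $L^{-1+o(1)}$. Given a regular layout, each $z_i^t$ is a sum of $O(\omega)$ independent symmetric terms bounded by $B/\sqrt\omega$.

**Part 1.** The bound on $z^t$ follows from Hoeffding's inequality and a union bound. Given the layout, each Fourier coefficient of $g$ is odd in $u$, so it has mean zero. Apply (8) with $h=2kb$ to its real and imaginary parts. This gives $\|\hat g\|_\infty=O(k\sqrt{L\log L})$ w.h.p. In the same way, $\|\hat u_q\|_\infty=O(\sqrt{L\log L})$ w.h.p.

**Part 2.** Put $h_q=a\star u_q/\sqrt L$, so that

$$\sqrt\rho\;a\star z^t=\sum_pt_{q_p}\sigma_pT_{j_p}h_{q_p}.$$

By Parseval's identity, $\|h_q\|_2^2=O(\log L)$ w.h.p. The set $J$ on which some $|h_q|$ exceeds $L^{-1/8}$ thus has size $O(L^{1/4}\log L)$. It is independent of the layout, so the sets $j_p+J$ are disjoint except with probability at most $k^2|J|^2/N=o(1)$.

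When they are disjoint, every entry of the sum has magnitude at most $\max_qt_q\|h_q\|_\infty+kL^{-1/8}$. The claim follows since $\|u_q\|_2/\sqrt L\to1$.

**Part 3.** Let $\phi(y)=[y]_b-\alpha y$ and $R=\phi(z^t)$. The function $\phi$ is odd and $|\phi(y)|\le|y|$. Let $R'$ be built from the same patterns and an independent layout.

Choose a signed shift $\tilde R$ of $R$ with $\langle a,\tilde R\rangle=\|a\star R\|_\infty$, and define $\tilde R'$ by the same rule. By Cauchy–Schwarz and conditional independence,

$$\mathbb E\big[\|a\star R\|_\infty\mid u\big]^2\le\big\|\mathbb E[\tilde R\mid u]\big\|_2^2=\mathbb E\big[\langle\tilde R,\tilde R'\rangle\mid u\big]\le\mathbb E\big[\|R\star R'\|_\infty\mid u\big].$$

The filter $a$ no longer appears, and it suffices to show that $\rho\,\mathbb E\|R\star R'\|_\infty\to0$.

We always have $\rho\|R\star R'\|_\infty\le k^3B^2$. We may therefore discard an event of probability $L^{-1+o(1)}$ and condition on two regular layouts whose $k^2$ differences $j'_{p'}-j_p$ are distinct. Put $Y_j=\sum_iR_{i-j}R'_i$. By (8) with $h=O(k^3)$,

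$$\rho\,\mathbb E\max_j|Y_j-\mathbb EY_j|=O\big(\rho k^3\sqrt{L\log L}\big)=o(1).$$

It remains to bound $\mathbb EY_j$. The factors $R_{i-j}$ and $R'_i$ can share a tap only if $j=j'_{p'}-j_p$ for some $p,p'$. For each $j$ they therefore share at most one tap, and do so for at most $L$ values of $i$. If they share none, their product has mean zero.

If they share one, condition on it. The two factors become independent, and each has conditional mean of the form $\mathbb E\phi(y+\zeta)$, where $|y|\le B/\sqrt\omega$ and $\zeta$ is the sum of the remaining terms. The variable $\zeta$ is symmetric. By the Berry–Esseen theorem, its distribution function is within $o(1)$ of that of $\mathcal N(0,\tau^2)$, uniformly in all indices. Hence

$$\mathbb E\phi(y+\zeta)=\int_0^y\big(\mathbb P(|y'+\zeta|<b)-\alpha\big)\,dy'=o(\omega^{-1/2}).$$

It follows that $\rho\max_j|\mathbb EY_j|\le\rho L\cdot o(1/\omega)=o(1)$.

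**Part 4.** By (8) with $h=O(k^3/n)$, the quantity concentrates around its mean. In case (I), that mean equals $\mathbb E\Phi(S,S^t)$. In case (O), it equals $\mathbb E\Phi(s_0,z_0^t)$. This converges to the stated limit by the central limit theorem on regular layouts, with uniform integrability supplied by (7). ∎

## Appendix D. Proofs of Theorem 2 and Corollary 1

### D.1. A lower bound for all dictionaries

Fix $t$ and $b$, and define

$$V(t,b)=\mathbb E\big([S^t]_bS-\tfrac12[S^t]_b^2\big),\qquad
A(a)=\begin{cases}\max_q\|a\star[t_qu_q]_b\|_\infty/\sqrt L&\text{(I)},\\[2pt] \alpha\max_qt_q\operatorname{sim}(a,u_q)&\text{(O)}.\end{cases}$$

Let $d$ and $w$ depend only on the patterns, with the weights bounded away from zero. We claim that

$$\max\{b\|d_m\|_\infty,\ cA(d_m)\}\le w_m+o_P(1)\ \ \forall m\quad\Longrightarrow\quad\frac{F^w(d)}{\theta n}\ge V(t,b)-o_P(1).\tag{9}$$

Indeed, $g=[z^t]_b$ satisfies $\theta\|d_m\star g\|_\infty\le cA(d_m)+o_P(1)$. This is immediate in case (I), and follows from Proposition 3(2,3) in case (O). Also $\theta\le L^{-1/2+o(1)}$ and $\theta n=k\theta/\rho\to\infty$.

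By Propositions 2 and 3(1), $(\theta\Gamma(g)-f^w)_+/(\theta n)$ tends to zero in probability. It is at most $\|s\|_2^2/(2n)$, which is bounded in $L^2$ by (7), so it also tends to zero in $L^1$. Conditioning on the patterns and applying Proposition 3(4) proves (9).

### D.2. The optimal value

Take $b=\lambda$ and all $t_q$ equal to a number $t_*$, chosen below. Let $V_*>0$ be the resulting value of $V$. When $c>0$, put $\mu=\lambda/c$.

**Case $c<c_*$.** Take $t_*=1$. Then

$$cA(a)\le\lambda c/c_*+o_P(1).\tag{10}$$

The impulse attains $F(\delta)/(\theta n)\to\mathbb EH_\lambda(S)=V_*$.

**Case $c>c_*$, (I).** The continuous function $\beta\mapsto\mathbb E[\beta\xi]_c^2$ increases strictly as long as it is below its supremum. It is at most 1 at $\beta=1$, and equals $(c/c_*)^2>1$ at $\beta=1/\mu$. So (5) has a unique positive solution $\beta\in[1,1/\mu)$. If $c\ge B$, then $\beta=1$ and $v_q=u_q$.

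Take $t_*=\mu\beta$. Then $\psi=[t_*\xi]_\lambda=\mu[\beta\xi]_c$ satisfies $\mathbb E\psi^2=\mu^2$.

In (3), use the filters $\delta$ and $v_q/\|v_q\|_2$, and the single coefficient giving $Dx=\vartheta[t_*s]_\lambda$, where $\vartheta=1/t_*-1$. The penalty divided by $\theta n$ tends to $\vartheta\mu^2$. Checking the cases $|t_*\xi|\le\lambda$ and $|t_*\xi|>\lambda$ shows that $[\xi-\vartheta\psi]_\lambda=\psi$. The normalized Huber term therefore tends to

$$\mathbb EH_\lambda(\xi-\vartheta\psi)=V_*-\vartheta\mu^2.$$

**Case $c>c_*$, (O).** Put $v_q=u_q$. By continuity there is $t_*\in(0,1)$ with $t_*\mathbb P(|t_*S|<\lambda)=\mu$. Gaussian integration by parts gives $\mathbb E\,S[t_*S]_\lambda=\mu$.

In (3), use the filters $\delta$ and $u_q/\|u_q\|_2$, and scale the generating code so that $Dx=(1-t_*)s$. Since $k\sqrt{L/\omega}=n\sqrt\rho$, the penalty divided by $\theta n$ is at most $(1-t_*)\mu+o_P(1)$. The normalized Huber term tends to

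$$\mathbb EH_\lambda(t_*S)=V_*-(1-t_*)\mu.$$

In both cases with $c>c_*$, the choice of $t_*$ gives

$$cA(a)=\lambda\max_q\operatorname{sim}(a,v_q)+o_P(1).\tag{11}$$

By (10) and (11), the bound (9) applies to every dictionary with $w_m=\lambda$. Together with the constructions above, this proves $\min_CF/(\theta n)\to V_*$.

### D.3. The filters that are used

Let $d$ be a near-minimizer and fix $\gamma$. If $c<c_*$, take $\mathcal V=\{\delta\}$ and $\kappa=\max(1-\gamma,c/c_*)$. If $c>c_*$, take $\mathcal V=\{\delta,v_1,\dots,v_Q\}$ and $\kappa=1-\gamma$.

Put $w_m=\kappa\lambda$ for $m\in I_\gamma$ and $w_m=\lambda$ otherwise. By (10) or (11), the bound (9) still applies. Evaluating the weighted objective at the optimal codes of (1) gives

$$\theta n\,(V_*-o_P(1))\le F^w(d)\le F(d)-(1-\kappa)\lambda\,\mathbb E\sum_{m\in I_\gamma}\|x_m\|_1 .\tag{12}$$

Since $F(d)=\theta n(V_*+o_P(1))$, the dictionary uses only $\mathcal V$.

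### D.4. The filters that are present

Suppose that $d$ does not contain one of the required filters $v$. Then for some $\gamma\in(0,1)$, along a subsequence, the event $\max_m\operatorname{sim}(d_m,v)\le1-\gamma$ has probability bounded away from zero. Replace $d$ by zero outside this event.

In each case below we find $(t,b)$ that satisfies the hypothesis of (9) with $w_m=\lambda$ and has $V(t,b)>V_*$. This contradicts near-minimality.

**Case $c<c_*$, $v=\delta$.** Keep $t_q=1$ and take $b$ slightly larger than $\lambda$. The hypothesis holds by continuity. Moreover $V=\mathbb EH_b(S)>V_*$, because $\mathbb P(|S|>\lambda)>0$.

**Case (I), $c>c_*$, $v=v_q$.** Keep $b=\lambda$ and raise this one coordinate to $t_q=\min(1,t_*+\gamma\mu)$. Clipping is 1-Lipschitz, so the corresponding term of $A(d_m)$ is at most $(1-\gamma)\mu+\gamma\mu+o_P(1)$.

The variable $[t_q\xi]_\lambda$ lies between $[t_*\xi]_\lambda$ and $\xi$. By uniqueness in (5), it differs from the former with positive probability. Hence $V>V_*$.

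**Case (I), $c_*<c<B$, $v=\delta$.** Consider maximizing $\mathbb E(\psi\xi-\psi^2/2)$ over functions $\psi$ of $\xi$, subject to $|\psi|\le b$ and $\mathbb E\psi^2\le\mu^2$. By strict concavity and a Lagrange multiplier, the unique maximizer is $[t_b\xi]_b$ with $t_b\in(0,1]$. Either $t_b=1$ or the second constraint is active. For $b=\lambda$ the maximum is $V_*$.

Take $b=\lambda/(1-\gamma)$ and all $t_q=t_b$. The hypothesis of (9) holds. If the maximum were still $V_*$, uniqueness would give $|[t_b\xi]_b|\le\lambda<b$. No clipping would occur, so $t_b\in\{1,\mu\}$ and $t_bB\le\lambda$. This means $B\le\lambda$ or $B\le c$, and both are excluded.

**Case (O), $c>c_*$.** For $b\ge\lambda$ and $\mu_q\ge\mu$, consider the convex function

$$\Psi(t)=\mathbb EH_b(\tau S)+Q^{-1}\sum_q\mu_q(1-t_q),\qquad t\in[0,1]^Q.$$

Its partial derivatives are $(\alpha t_q-\mu_q)/Q$. At a minimizer, therefore, $t_q>0$ and $\alpha t_q\le\mu_q$, with equality unless $t_q=1$. Gaussian integration by parts then gives

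$$V(t,b)=\mathbb EH_b(\tau S)+Q^{-1}\sum_q\alpha t_q(1-t_q)=\min\Psi .$$

When $b=\lambda$ and all $\mu_q=\mu$, the point with all $t_q=t_*$ is stationary, so the minimum is $V_*$. Every minimizer then has equal coordinates $\min(1,\mu/\alpha)$, and these are less than 1 because $c>c_*$. Raising $b$ or any one $\mu_q$ increases $\Psi$ weakly everywhere and strictly at all these minimizers. It therefore increases $\min\Psi$ strictly.

If $v=\delta$, raise $b$ to $\lambda/(1-\gamma)$. If $v=u_q$, raise $\mu_q$ to $\mu/(1-\gamma)$. In either case a minimizer of the new $\Psi$ satisfies the hypothesis of (9). This proves Theorem 2. ∎

### D.5. Proof of Corollary 1

Take $\mathcal V=\{\delta\}$ and $\kappa=\max(1-\gamma,c/c_0)$. Define the weights as in Appendix D.3, so that $w/\lambda$ does not depend on $\lambda$. Then $F^w(d)/\lambda$ is nonincreasing in $\lambda$. Comparing $\lambda_L$ with any fixed small $\lambda'$ and applying (9) at $\lambda'$ gives

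$$\frac{F^w(d)}{\lambda_L\theta n}\ge\frac{\mathbb EH_{\lambda'}(S)}{\lambda'}-o_P(1)\ge\mathbb E|S|-\frac{\lambda'}2-o_P(1).$$

On the other hand, $F(\delta)/(\lambda_L\theta n)\le\mathbb E|S|+o_P(1)$ by Proposition 3(4). Let $\lambda'\to0$ and use the second inequality of (12). ∎

## Appendix E. Proof of Theorem 3

**Upper bound.** Since $\theta\ge(\log^4L)/L$, the filters $u_q/\|u_q\|_2$ satisfy the cap w.h.p. Scale the generating code so that $Dx=(1-\mu)s$. By Proposition 3(4),

$$\frac{\min_{C_\theta}F}{\theta n}\le\frac{\mu^2}2+\mu(1-\mu)+o_P(1).$$

**Lower bound.** Fix $t$ and take $r=W\odot z^t$. For $d\in C_\theta$, apply (6) with $h=\sqrt\theta\|z^t\|_\infty$ and $v=\theta\|z^t\|_\infty^2$. A union bound and Proposition 3(1) give

$$\max_m\|d_m\star r-\theta\,d_m\star z^t\|_\infty=O_P\big(\sqrt\theta\log^{3/2}L\big)=o_P(\lambda),$$

because $\lambda\ge\mu\sqrt\theta\log^2L$. By Proposition 3(2),

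$$\|d_m\star r\|_\infty\le\frac\lambda\mu\max_qt_q\operatorname{sim}(d_m,u_q)+o_P(\lambda).$$

By (7), $\Gamma(r)=\theta\Gamma(z^t)+O_P(\sqrt{\theta n})$, and $\theta n\ge\log^4L$. Apply (4) and pass to expectations as in Appendix D.1. If $w_m/\lambda$ is bounded away from zero, we obtain

$$\frac\lambda\mu\max_qt_q\operatorname{sim}(d_m,u_q)\le w_m\ \ \forall m\quad\Longrightarrow\quad\frac{F^w(d)}{\theta n}\ge\frac1Q\sum_q\Big(t_q-\frac{t_q^2}2\Big)-o_P(1).\tag{13}$$

Taking $t_q=\mu$ and $w_m=\lambda$ proves part 1.

For part 2, let $\mathcal V=\{u_1,\dots,u_Q\}$. The hypothesis of (13) still holds when $w_m$ is lowered to $(1-\gamma)\lambda$ on $I_\gamma$. As in (12), near-minimizers therefore use only $\mathcal V$.

Finally, suppose that $\max_m\operatorname{sim}(d_m,u_q)\le1-\gamma$ with probability bounded away from zero, and restrict to this event as in Appendix D.4. Keep $w_m=\lambda$ and raise this one $t_q$ to $\min(1,\mu/(1-\gamma))$. The bound in (13) increases strictly, contradicting near-minimality. ∎
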